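\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\open}{\mathrm{open}}
\newcommand{\hide}{\mathrm{hide}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}[1]{\Sigma^{\mathrm P}_{#1}}
\newcommand{\Pii}[1]{\Pi^{\mathrm P}_{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{One More Open Feature: A Sharp Hardness Threshold for\\ Leakage-Free Disclosure in Circuit Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy audit of Sonna, Grastien and Benn decides whether a decision process leaks a sensitive literal once the open features have been fixed. We study how far it can be extended to \emph{choosing} those features. Our decision processes are binary and are given by Boolean circuits, with $n$ unconstrained Boolean features besides the sensitive one. Fix $\eps>0$. If the two decisions are balanced among individuals without the sensitive literal, counting shows that some $\lceil n/2\rceil-1$ features can be opened without leakage. We prove that deciding whether one more can be opened is $\Sig3$-hard, even under the promise that, if so, all but $n^\eps$ can be opened. More generally, for $n^\eps\le k\le n/2$, it is $\Sig3$-hard to distinguish processes whose optimum is $k-1$, exactly what counting guarantees for them, from processes for which hiding $n^{1+\eps}/k$ features suffices. The exponent is sharp: if hiding $n/k-1$ features suffices, then at most $n/k$ audits find $k$ features that can be opened together. It follows that the largest number of open features and the smallest number of hidden features are both $\Sig3$-hard to approximate within $n^{1-\eps}$.
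\end{abstract}

\section{Introduction}
An organization that publishes automated decisions often publishes some facts about the people concerned as well. Together, a decision and a few harmless facts can reveal something confidential, such as a medical condition. The organization must therefore decide which facts to show.

\citet{sonna} formalize this risk. They divide the features into open and private ones, and regard an individual with the sensitive literal as protected when someone without it has the same open profile and receives the same decision. They characterize protection by abductive explanations, propose an auditing algorithm, and show that detecting leakage is $\Sig2$-complete. They describe the aim of privacy auditing as finding out what can safely be revealed. Their results, however, take the division into open and private features as an input.

It is natural to hope that a good division can be found by running the audit repeatedly, with each failure guiding the next attempt. Even an approximately optimal division would be useful. This leads to our question: given a perfect auditing tool, how many features can one find that are safe to disclose?

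For binary decision processes given by circuits, we show that two elementary arguments, counting and the pigeonhole principle, essentially mark the limit in the worst case. Let $n$ be the number of features other than the sensitive one, and fix $\eps>0$. After the background and definitions in Sections~\ref{sec:background} and~\ref{sec:prelim}, we make three contributions.
\begin{enumerate}
\item We establish two \emph{guarantees} (Section~\ref{sec:guarantees}). Some $k<n/2$ features can be opened if each decision is received by more than $\sum_{i<k}\binom ni$ individuals without the sensitive literal. Also, if hiding $n/k-1$ features suffices, then at most $n/k$ audits find $k$ features that can be opened.
\item We prove one \emph{lower bound} that meets both guarantees on the same instances (Section~\ref{sec:lower}). For $n^\eps\le k\le n/2$, deciding whether $k$ features can be opened is $\Sig3$-hard even if the count is a $1-o(1)$ fraction of the above sum, and even if hiding $n^{1+\eps}/k$ features suffices whenever the answer is yes. This is our main result.
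\item We derive \emph{approximation thresholds} (Section~\ref{sec:complexity}). Opening the most features and hiding the fewest are both $\Sig3$-hard to approximate within $n^{1-\eps}$. For balanced processes and even $n$, the optimum is always at least $n/2-1$, and it is $\Sig3$-hard to tell whether it equals $n/2-1$ or is at least $n-n^\eps$.
\end{enumerate}
Since the audit lies at the second level of the polynomial hierarchy, these limits hold for polynomial-time algorithms that get exact audits for free, unless the hierarchy collapses.

\section{Background}\label{sec:background}
Abductive explanations are sets of feature values that force a decision \citep{ignatiev}, and they have been used to reason about bias \citep{darwiche} as well as leakage. Several recent papers place related selection problems in the polynomial hierarchy. Finding a small disclosure-robust explanation of an accepted record is $\Sig2$-complete \citep{li}. So is selecting inputs that preserve decisions over a circuit-defined state space \citep{simas}. Selecting observations for Horn abduction is $\Sig4$-complete \citep{yang}. These problems ask for enough information to support a conclusion, whereas ours asks for as much as can be shown without supporting one.

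The closest privacy problem that we know is the Secure-View problem of \citet{davidson}, where attributes are hidden to protect the behavior of a workflow module. They show that exponentially many calls to a safety oracle are needed to find the cheapest safe view, using instances whose optima differ by a factor of $3/2$. That argument does not constrain an algorithm that can read the model. Our bounds do, and their gaps are nearly linear. \citet{kupferman} prove NP-completeness for choosing which signals to hide in a setting of closed-system synthesis.

The closest technical results concern approximation within the hierarchy. \citet{umans} encoded an existential witness by its neighborhood in a disperser. With the dispersers of \citet{tuz}, this gives nearly linear $\Sig2$-hardness factors for several minimization problems. At the third level, the VC dimension of a circuit-defined set system is $\Sig3$-complete \citep{schaefer}. \citet{mossel} show that approximating it is $\Sig3$-hard within $2-\eps$, while the Sauer--Shelah lemma puts factor $2$ in AM. Safe disclosure is related to shattering but behaves differently: its $\Sig3$-hardness persists up to the factor $n^{1-\eps}$.

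We borrow Umans's encoding. We also borrow from \citet{wz} the idea of joining two dispersers along a common side after discarding vertices of high degree. Our way of writing a message on an arbitrary set of positions is a simple code for defective memory \citep{kt}, built from a standard Ramsey coloring of triples. The new ingredient is an overflow score that makes these tools work exactly at the counting bound.

\section{Preliminaries and Description of the Problem}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item There are $n$ \emph{ordinary} Boolean features, indexed by $[n]=\{1,\dots,n\}$, and one sensitive feature $s$, which is always private.
\item An \emph{individual} is a pair $(T,s)$, where $T\subseteq[n]$ is the set of ordinary features that are true. The sensitive literal is $s=1$.
\item A \emph{decision process} is a function $\Delta(T,s)\in\{0,1\}$. We call decision $1$ \emph{approval} and decision $0$ \emph{rejection}.
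\item $A_d=\{T:\Delta(T,0)=d\}$ for $d\in\{0,1\}$, and $N(\Delta)=\min(|A_0|,|A_1|)$.
\item $\Delta$ is \emph{balanced} if $|A_1|/2^n$ differs from $1/2$ by less than $1/(2\sqrt n)$.
\item $\Phi(n,k)=\sum_{i=0}^{k-1}\binom ni$. Logarithms are in base two.
\end{itemize}

\subsection{Access Levels and Assumptions}
We keep the assumptions of \citet{sonna}. The observer sees open profiles and decisions, every combination of feature values is possible, and only individuals with the sensitive literal need protection. The auditor receives $\Delta$ as a Boolean circuit. Our only change is that the auditor chooses the open features.

\begin{definition}[Safe set]\label{def:safe}
A set $O\subseteq[n]$ is \emph{safe} for $\Delta$ if
\[
\forall T\ \exists T'.\quad T'\cap O=T\cap O\ \land\ \Delta(T',0)=\Delta(T,1).
\]
Such a $T'$ is a \emph{shield} for $(T,1)$. An \emph{audit} is an exact test of whether a given set is safe.
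\end{definition}

Thus $O$ is safe exactly when $\Delta$, with open features $O$, does not leak the literal $s=1$ in the sense of \citet{sonna}. Every subset of a safe set is safe, because the same shields work.

\begin{definition}[Optimal disclosure]
If a safe set exists, $\open(\Delta)$ is the largest size of one, and $\hide(\Delta)=n-\open(\Delta)$.
\end{definition}

\section{Guarantees for Safe Disclosure}\label{sec:guarantees}
We first present an example on which the lower bound will be modeled, and then prove the two guarantees.

\subsection{Running Example}
\begin{example}\label{ex:lender}
A lender records a set $T$ of risk flags for each applicant. Fix $1\le k\le n/2$ and a set $P\subseteq[n]$ of serious flags. The lender approves if $|T|<k$ and rejects if $|T|>k$. In the case of a tie, $|T|=k$, it approves exactly when the applicant is sick ($s=1$) or has no serious flag ($T\cap P=\emptyset$).
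\end{example}

A rejected sick applicant $(T,1)$ is always shielded by $T$. If $|O|<k$ or $O\cap P=\emptyset$, an approved sick applicant is shielded by $T\cap O$, so $O$ is safe. Any other $O$ contains a $k$-set $T$ that meets $P$. Then $(T,1)$ is approved while $(T',0)$ is rejected for all $T'\supseteq T$, so $O$ is unsafe. The safe sets are therefore the small sets and the subsets of one special set, as in the oracle argument of \citet{davidson}.

\subsection{The Counting Guarantee}
A family $A$ of subsets of $[n]$ \emph{shatters} $O$ if every subset of $O$ equals $T\cap O$ for some $T\in A$. The Sauer--Shelah lemma states that a family with more than $\Phi(n,k)$ members shatters some $k$-set \citep{sauer,shelah}. We combine it with the usual duality between a family and its complement \citep[see][]{moran}.

\begin{theorem}\label{thm:count}
If $n>2k$ and $N(\Delta)>\Phi(n,k)$, then $\open(\Delta)\ge k$.
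\end{theorem}

\paragraph{Proof.}
A set shattered by both $A_0$ and $A_1$ is safe. Suppose that no $k$-set is shattered by both, and let $\mathcal S$ be the collection of $k$-sets shattered by $A_1$. It is nonempty by the Sauer--Shelah lemma.

Take $O\in\mathcal S$. Since $A_0$ does not shatter $O$, there is $S\subseteq O$ such that every $T$ with $T\cap O=S$ lies in $A_1$. Hence $\mathcal S$ contains every $k$-set disjoint from $O$.

As $n\ge2k+1$, two $k$-sets that differ by exchanging one element are both disjoint from some third $k$-set. So $\mathcal S$ is closed under exchanges and contains all $k$-sets. But $A_0$ also shatters some $k$-set, a contradiction. \done

Example~\ref{ex:lender} with $P=[n]$ has $N(\Delta)=\Phi(n,k)$ and $\open(\Delta)=k-1$, so the count cannot be lowered even by one.

\begin{corollary}\label{cor:half}
Every balanced process satisfies $\open(\Delta)\ge\lceil n/2\rceil-1$.
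\end{corollary}

\paragraph{Proof.}
Let $j=\lceil n/2\rceil$. The probability of fewer than $j-1$ heads in $n$ fair tosses is at most that probability for $2j-1$ tosses. Therefore
\[
2^{-n}\Phi(n,j-1)\le\frac12-\binom{2j}{j}4^{-j}\le\frac12-\frac1{2\sqrt j}<2^{-n}N(\Delta).
\]
Apply Theorem~\ref{thm:count} with $k=j-1$. \done

\subsection{The Pigeonhole Guarantee}
\begin{lemma}\label{lem:pigeon}
Let $r,k$ be integers with $\hide(\Delta)\le r$ and $k(r+1)\le n$. Among any $r+1$ pairwise disjoint $k$-sets, one is safe. Thus $r+1$ audits find a safe $k$-set.
\end{lemma}

\paragraph{Proof.}
Some safe set omits at most $r$ features. One of the $r+1$ sets avoids all of these features and is therefore a subset of that safe set. \done

\section{A Lower Bound at Both Guarantees}\label{sec:lower}
We reduce from deciding a sentence $\Psi=\exists a\,\forall b\,\exists c.\ \varphi(a,b,c)$, where $\varphi$ is a Boolean formula and $a,b,c$ are bit strings. This problem is $\Sig3$-complete \citep{stockmeyer,wrathall}. We write $|\Psi|\ge2$ for the length of the sentence.

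\begin{theorem}[Main theorem]\label{thm:main}
For every rational $\eps\in(0,1)$ there is a constant $C$ with the following property. Given $\Psi$ and integers $n\ge|\Psi|^C$ and $n^\eps\le k\le n/2$, one can construct, deterministically and in time polynomial in $n$, a circuit $\Delta$ with $n$ ordinary features such that:
\begin{enumerate}
\item[(a)] $\bigl(1-2^{-n^{\eps/5}}\bigr)\Phi(n,k)\le N(\Delta)\le\Phi(n,k)$;
\item[(b)] if $\Psi$ is true, then $\hide(\Delta)\le n^{1+\eps}/k$;
\item[(c)] if $\Psi$ is false, then $\open(\Delta)=k-1$.
\end{enumerate}
\end{theorem}

The plan is to give each string $a$ its own set of serious flags. A sensitive individual at a tie presents a challenge $b$, and a shield must reply with a suitable $c$. The challenge has to be written on the open features, since the shield may change all others. Moreover, one open set can avoid the serious flags of many strings $a$, and each of these needs its own challenge. In Example~\ref{ex:lender}, a $k$-set contains only one tie, which leaves no room to write anything.

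We make room by replacing $|T|$ with another score. The elements of $T$ are placed in cells of bounded capacity, and the score counts those that overflow. A typical set of size about $k$ fills every cell, so its score is its size minus a constant. A $k$-set that is compatible with many strings $a$ leaves many cells nearly empty, and so has a larger overflow. The sensitive individual can delete this surplus and still be at a tie. The choice of what to delete carries the challenges.

\subsection{Two Encoding Tools}
We use the following theorem of \citet{guv}, with the error fixed to $1/8$. For every constant $\rho\in(0,1)$ and all integers $\ell\ge2$ and $1\le h\le\ell$, there is a map
\[
E:\{0,1\}^\ell\times\{0,1\}^t\to\{0,1\}^m,\qquad t=O(\log\ell),\quad m\ge\rho h,
\]
computable uniformly in time polynomial in $\ell$, with this property: if $a$ is uniform on a set of at least $2^h$ strings and $y$ is independent and uniform, then $E(a,y)$ is within total variation distance $1/8$ of uniform. Truncating the output preserves the property.

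\begin{lemma}\label{lem:gamma}
For every rational $\gamma\in(0,1)$ there is an integer $\kappa\ge1$ such that the following holds. For $M=2^p\ge2$ and $\ell\ge2p$, there are nonempty sets $\Gamma(a)\subseteq[M]$, for $a\in\{0,1\}^\ell$, computable in time polynomial in $\ell$, such that $|\Gamma(a)|\le\ell^\kappa$ and
\[
|\{a:\Gamma(a)\subseteq J\}|\le6M^\gamma|J|\qquad\text{for all }J\subseteq[M]\text{ with }|J|\le3M/4.
\]
\end{lemma}

\paragraph{Proof.}
For $1\le i\le p$, let $E_i$ be the map above with $\rho=1/(1+\gamma)$ and $h_i=\lceil(1+\gamma)i\rceil\le\ell$. Truncate its output to $i$ bits and read it as an element of $[2^i]\subseteq[M]$. Let $\Gamma(a)$ consist of the values $E_i(a,y)$ over all $i$ and $y$. The size and time bounds follow from $t=O(\log\ell)$.

The claim is trivial for $J=\emptyset$. Otherwise, take the least $i\ge1$ with $|J|\le\frac34\,2^i$. Then $i\le p$ and $2^i\le\frac83|J|$. Suppose that at least $2^{h_i}$ strings satisfy $\Gamma(a)\subseteq J$. On these strings $E_i$ misses at least a quarter of $[2^i]$, contradicting the distance bound $1/8$. Their number is therefore less than $2^{h_i}\le2\cdot2^iM^\gamma\le6M^\gamma|J|$. \done

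The second tool writes bits on positions that the reader does not know in advance. Give a triple of integers $u<v<z$ the \emph{color} $0$ if $v-u\le z-v$, and the color $1$ otherwise.

\begin{lemma}\label{lem:triple}
Every set of $\lambda=\lceil\log n\rceil+2$ elements of $[n]$ contains a triple of each color.
\end{lemma}

\paragraph{Proof.}
Let the elements be $u_1<\dots<u_\lambda$. If all triples have color $0$, then $u_{j+1}-u_1\ge2(u_j-u_1)$ for $1<j<\lambda$. If all have color $1$, then $u_\lambda-u_{j-1}\ge2(u_\lambda-u_j)$ for $1<j<\lambda$. In both cases $u_\lambda-u_1\ge2^{\lambda-2}\ge n$, which is impossible. \done

\subsection{Construction of the Decision Process}
\paragraph{Parameters.}
Put $\gamma=\eps/5$, take $\kappa$ from Lemma~\ref{lem:gamma} and $\lambda$ from Lemma~\ref{lem:triple}, and set
\[
\ell=\lceil n^{\gamma/(2\kappa)}\rceil,\qquad g=\ell^\kappa,\qquad L=\lceil6n^\gamma\rceil,\qquad\theta=2\ell(\lambda L+1).
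\]
We choose $C$ so large that $\ell\ge|\Psi|$ and that $n$ is large enough, in terms of $\eps$ alone, for all estimates below. In particular, $2\log n\le\ell\le g\le n^\gamma$ and $6n^\gamma\le\theta=O(n^{2\gamma}\log n)$. By adding unused variables, we make each of $a,b,c$ exactly $\ell$ bits long.

Let $M$ be the power of two with $k/(8\theta)<M\le k/(4\theta)$. Since $k\ge n^{5\gamma}$, we have $M\ge2$. The score of a tie will be $w=k-\theta M$, and
\begin{equation}\label{eq:w}
\theta M\le k/4,\qquad w\ge3k/4.
\end{equation}
Lemma~\ref{lem:gamma} provides nonempty sets $\Gamma(a)\subseteq[M]$ of size at most $g$ such that
\begin{equation}\label{eq:list}
|\{a:\Gamma(a)\subseteq J\}|\le L|J|\qquad\text{whenever }|J|\le3M/4.
\end{equation}

\paragraph{Cells and lists.}
Call the elements of $[M]$ \emph{cells}. Identify each feature $i\in[n]$ with its $\ell$-bit binary representation, so that $\Gamma(i)$ is defined. A cell is \emph{crowded} if it belongs to $\Gamma(i)$ for more than $2gn/M$ features $i$. Since $\sum_i|\Gamma(i)|\le gn$, at most $M/2$ cells are crowded.

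Partition $[n]$ into consecutive \emph{blocks} $B_1,\dots,B_M$ of size $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$. Each block has at least $8\theta$ features. The \emph{list} of a feature $i\in B_j$ starts with cell $j$ and continues with the uncrowded cells of $\Gamma(i)\setminus\{j\}$ in increasing order. The number of lists containing any given cell is at most
\begin{equation}\label{eq:degree}
\lceil n/M\rceil+2gn/M\le4gn/M.
\end{equation}

\begin{definition}[Placement and overflow]
To \emph{place} $T\subseteq[n]$, start with empty cells and process the elements of $T$ in increasing order. Put each in the first cell on its list that holds fewer than $\theta$ elements. If there is no such cell, put it in the \emph{overflow} $R(T)$. Let $\load_T(j)$ be the final number of elements in cell $j$. The cell is \emph{full} for $T$ if $\load_T(j)=\theta$, and \emph{light} for $T$ if $\load_T(j)\le2\ell$.
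\end{definition}

A light cell is not full, because $2\ell<\theta$. Every $T$ satisfies
\begin{equation}\label{eq:size}
|T|=|R(T)|+\sum_{j\in[M]}\load_T(j).
\end{equation}

\paragraph{Challenges.}
A set $R\subseteq[n]$ is read as a table in the following way. Sort it, cut it into consecutive triples, and replace each triple by its color. Cut the resulting string into \emph{records} $(a,b)$ of $2\ell$ bits. At both stages, ignore an incomplete last piece. The \emph{challenge} $b_R(a)$ is the second entry of the first record whose first entry is $a$. If there is no such record, put $b_R(a)=0^\ell$.

\paragraph{Replies.}
The \emph{reply} of $T$ in block $B_j$ is the pair $(a,c)$ spelled by the indicator vector of $T$ on the first $2\ell$ features of $B_j$.

\begin{definition}[Exemption]
A set $T$ is \emph{exempt} if, in some block, its reply $(a,c)$ meets two conditions: every cell of $\Gamma(a)$ is light for $T$, and $\varphi(a,b_{R(T)}(a),c)$ is true.
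\end{definition}

Algorithm~\ref{alg:delta} defines $\Delta$. It runs in time polynomial in $n$, so an equivalent circuit can be constructed in polynomial time.

\begin{algorithm}[ht]
\caption{The decision process $\Delta$}\label{alg:delta}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an individual $(T,s)$
\STATE Place $T$, obtaining the loads and the overflow $R(T)$
\IF{$|R(T)|<w$}
\STATE \textbf{return} $1$
\ELSIF{$|R(T)|=w$ and ($s=1$ or $T$ is exempt)}
\STATE \textbf{return} $1$
\ENDIF
\STATE \textbf{return} $0$
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Placement}
\begin{lemma}\label{lem:place}
The following hold for all $T\subseteq[n]$.
\begin{enumerate}
\item[(i)] If $T\subseteq T'$, then $R(T)\subseteq R(T')$ and $\load_T(j)\le\load_{T'}(j)$ for every cell $j$.
\item[(ii)] If $S\subseteq R(T)$, then $T\setminus S$ has the same loads as $T$, and its overflow is $R(T)\setminus S$.
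\item[(iii)] If $|T\cap B_j|\ge\theta$, then cell $j$ is full for $T$.
\item[(iv)] If $|T|=k$, then at least $M/4$ cells are full for $T$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
(i) Run the two placements together over $i=1,\dots,n$. We show that each cell always holds at least as many elements for $T'$ as for $T$. A step with $i\notin T$ preserves this. If $i\in T$ overflows for $T$, all cells on its list are already full in both runs, so it also overflows for $T'$. If $i$ enters cell $j$ for $T$, the earlier cells on its list are already full in both runs. For $T'$, cell $j$ is then either already full or receives $i$, and the inequality is preserved.

(ii) An overflowing element changes no load. Deleting it affects no other step.

(iii) Every element of $T\cap B_j$ tries cell $j$ first. If the cell never filled, it would receive all of them, and so would hold at least $\theta$ elements.

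(iv) By \eqref{eq:w} and \eqref{eq:size}, $|R(T)|\ge3k/4$. For each $i\in R(T)$, every cell of $\Gamma(i)$ is full or crowded. If fewer than $M/4$ cells were full, at most $3M/4$ would be full or crowded. Then \eqref{eq:list} would give $|R(T)|\le LM\le\theta M\le k/4$, a contradiction. \done

\subsection{A True Sentence Gives a Large Safe Set}
\begin{lemma}\label{lem:true}
If $\Psi$ is true, then $\hide(\Delta)\le n^{1+\eps}/k$.
\end{lemma}

\paragraph{Proof.}
Fix $a$ such that $\forall b\,\exists c.\ \varphi(a,b,c)$. Let $P$ be the set of features whose lists meet $\Gamma(a)$. By \eqref{eq:degree} and $g^2\theta=O(n^{4\gamma}\log n)$,
\[
|P|\le\frac{4g^2n}{M}\le\frac{32g^2\theta n}{k}\le\frac{n^{1+\eps}}{k}.
\]
We show that $O=[n]\setminus P$ is safe. If $(T,1)$ is rejected, then so is $(T,0)$, and $T$ is a shield.

Suppose that $(T,1)$ is approved, so that $|R(T)|\le w$. Put $T_0=T\setminus P$. Lemma~\ref{lem:place}(i) gives $|R(T_0)|\le w$. Choose $c$ satisfying $\varphi(a,b_{R(T_0)}(a),c)$, and choose any $j\in\Gamma(a)$. Every feature of $B_j$ has $j$ on its list, so $B_j\subseteq P$. Let $Z$ be the subset of the first $2\ell$ features of $B_j$ that spells $(a,c)$, and put $T'=T_0\cup Z$. Then $T'\cap O=T\cap O$, and the reply of $T'$ in $B_j$ is $(a,c)$.

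No element of $T_0$ has a cell of $\Gamma(a)$ on its list. In the placement of $T'$, the at most $2\ell<\theta$ elements of $Z$ therefore all enter cell $j$, and they do not affect the elements of $T_0$. Hence $R(T')=R(T_0)$, and every cell of $\Gamma(a)$ is light for $T'$. So $T'$ is exempt and $|R(T')|\le w$. This gives $\Delta(T',0)=1$, and $T'$ is a shield. \done

\subsection{A False Sentence Makes Every Set of Size $k$ Leak}
\begin{lemma}\label{lem:false}
If $\Psi$ is false, then no set of $k$ features is safe.
\end{lemma}

\paragraph{Proof.}
For each $a$, fix $b_a$ such that $\varphi(a,b_a,c)$ is false for all $c$. Let $|O|=k$, let $J$ be the set of cells that are light for $O$, and put
\[
Q=\{a:\Gamma(a)\subseteq J\}.
\]
By Lemma~\ref{lem:place}(iv), $|J|\le3M/4$, so \eqref{eq:list} gives $|Q|\le L|J|$. Concatenate the records $(a,b_a)$, one for each $a\in Q$, into a message of $q=2\ell|Q|$ bits.

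\smallskip\noindent\emph{There is room for the message.}
Let $\sigma=\sum_j(\theta-\load_O(j))$ be the unused capacity. By \eqref{eq:size}, $|R(O)|=w+\sigma$. Each light cell contributes at least $\theta-2\ell=2\ell\lambda L$ to $\sigma$. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:room}
3q\le\lambda q\le2\ell\lambda L|J|\le\sigma\le\theta M\le w.
\end{equation}

\smallskip\noindent\emph{Writing the message.}
Cut the smallest $\lambda q$ elements of $R(O)$ into $q$ consecutive groups of size $\lambda$. From the $i$th group, select a triple whose color is the $i$th bit of the message, using Lemma~\ref{lem:triple}. By \eqref{eq:room}, at least $w$ elements of $R(O)$ come after the groups, and we can select $w-3q\ge0$ of them. Let $R^*$ be the set of all selected elements.

We have $|R^*|=w$, and the table read from $R^*$ begins with the message. Hence
\begin{equation}\label{eq:table}
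b_{R^*}(a)=b_a\qquad\text{for all }a\in Q.
\end{equation}
Put $T=(O\setminus R(O))\cup R^*$. By Lemma~\ref{lem:place}(ii), $T$ has the same loads as $O$, and $R(T)=R^*$. In particular, $\Delta(T,1)=1$.

\smallskip\noindent\emph{No shield exists.}
Suppose that $T'$ is a shield for $(T,1)$. Since $T\subseteq O$, we have $T\subseteq T'$, and Lemma~\ref{lem:place}(i) gives $R^*\subseteq R(T')$. As $(T',0)$ is approved, it follows that $R(T')=R^*$ and that $T'$ is exempt through some reply $(a,c)$.

All cells of $\Gamma(a)$ are light for $T'$. By Lemma~\ref{lem:place}(i) they are light for $T$, and hence for $O$. Thus $a\in Q$. By \eqref{eq:table}, the exemption requires $\varphi(a,b_a,c)$ to be true, contradicting the choice of $b_a$. \done

\subsection{Counting the Approved Individuals}
It remains to show that using the overflow in place of the cardinality changes very few decisions.

\begin{lemma}\label{lem:count}
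With $\eta=2^{-n^\gamma}$, we have $(1-\eta)\Phi(n,k)\le N(\Delta)\le\Phi(n,k)$.
\end{lemma}

\paragraph{Proof.}
If $T\in A_1$, then either $|R(T)|<w$, or $|R(T)|=w$ and some cell is light. In both cases \eqref{eq:size} gives $|T|<w+\theta M=k$. Hence $|A_1|\le\Phi(n,k)\le2^{n-1}$, and $N(\Delta)=|A_1|$.

For the lower bound, let $T$ be a uniformly random $(k-1)$-set. Since $k\ge8$ and $n/M\ge8$, the mean $\mu$ of $|T\cap B_j|$ satisfies
\[
\mu\ge\frac{k-1}{n}\Bigl\lfloor\frac nM\Bigr\rfloor\ge\Bigl(\frac78\Bigr)^2\frac kM\ge3\theta.
\]
The Chernoff bound $\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ also holds for sampling without replacement \citep[Theorem~4]{hoeffding}. With $\delta=2/3$, it gives $\Pr[|T\cap B_j|<\theta]\le e^{-2\theta/3}$. The probability that this happens for some block is at most $ne^{-4n^\gamma}\le\eta$. Otherwise all cells are full by Lemma~\ref{lem:place}(iii), and $|R(T)|=w-1$.

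The family $G=\{T:|R(T)|<w\}\subseteq A_1$ thus contains at least a $1-\eta$ fraction of the $(k-1)$-sets. By Lemma~\ref{lem:place}(i), it is closed under taking subsets. For $i<k$, a uniform $i$-subset of a uniform $(k-1)$-set is a uniform $i$-set, so $G$ contains at least a $1-\eta$ fraction of the $i$-sets. Summing over $i<k$ completes the proof. \done

\paragraph{Proof of Theorem~\ref{thm:main}.}
Parts (a) and (b) are Lemmas~\ref{lem:count} and~\ref{lem:true}. Since $k\le n/2$, the largest of the $k$ terms of $\Phi(n,k)$ is $\binom n{k-1}$. As $\eta<1/k$,
\[
N(\Delta)>(1-1/k)\,\Phi(n,k)\ge\Phi(n,k-1).
\]
Theorem~\ref{thm:count} therefore gives $\open(\Delta)\ge k-1$. If $\Psi$ is false, Lemma~\ref{lem:false} rules out safe sets of size $k$, and hence of any larger size. This proves (c). \done

\section{Computational Complexity of Choosing the Open Features}\label{sec:complexity}
We now apply Theorem~\ref{thm:main} with particular values of $k$. In each case $n$ is a sufficiently large fixed polynomial in $|\Psi|$, so all reductions are deterministic polynomial-time many-one reductions. Decision processes are given as circuits throughout.

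\subsection{Balanced Decision Processes}
\begin{corollary}\label{cor:balanced}
Fix $\eps\in(0,1)$. For balanced processes with even $n$, it is $\Sig3$-hard to distinguish $\open(\Delta)\ge n-n^\eps$ from $\open(\Delta)=n/2-1$.
\end{corollary}

\paragraph{Proof.}
Apply Theorem~\ref{thm:main} with $k=n/2$ and a positive rational $\eps'<\eps$. A true sentence gives $\hide(\Delta)\le2n^{\eps'}\le n^\eps$, and a false one gives $\open(\Delta)=n/2-1$. Moreover,
\[
2^{-n}\Phi(n,n/2)=\frac12-\binom n{n/2}2^{-n-1}\ge\frac12-\frac1{\sqrt{2\pi n}}.
\]
Since $\sqrt{2\pi}>2$, part (a) shows that $\Delta$ is balanced for large $n$. \done

By Corollary~\ref{cor:half}, the value $n/2-1$ is the least that a balanced process can have. Reporting it without reading the circuit approximates $\open(\Delta)$ within $2+o(1)$, and achieving any constant factor below $2$ is $\Sig3$-hard.

\subsection{General Decision Processes}
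\begin{corollary}\label{cor:approx}
Deciding whether a safe set of a given size exists is $\Sig3$-complete. For every $\eps\in(0,1)$, both $\open(\Delta)$ and $\hide(\Delta)$ are $\Sig3$-hard to approximate within $n^{1-\eps}$.
\end{corollary}

\paragraph{Proof.}
Membership follows by guessing $O$ in Definition~\ref{def:safe}. For hardness, apply Theorem~\ref{thm:main} with even $n$ and a positive rational $\eps'<\eps$. Taking $k=\lceil2n^{\eps'}\rceil$ separates $\open(\Delta)\ge n/2$ from $\open(\Delta)<2n^{\eps'}$. Taking $k=n/2$ separates $\hide(\Delta)\le2n^{\eps'}$ from $\hide(\Delta)=n/2+1$. Both gaps exceed $n^{1-\eps'}/4$, which exceeds $n^{1-\eps}$ for large $n$. \done

These two choices of $k$ are the ends of a trade-off whose boundary can be located exactly in the exponents.

\begin{corollary}\label{cor:phase}
Fix rationals $\alpha,\beta\in(0,1)$. For sufficiently large $n$, consider the promise problem whose yes-instances have $\hide(\Delta)\le n^\alpha$ and whose no-instances have $\open(\Delta)<n^\beta$. It is in $\Pii2$ if $\alpha+\beta<1$, and it is $\Sig3$-hard if $\alpha+\beta>1$.
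\end{corollary}

\paragraph{Proof.}
Let $k=\lceil n^\beta\rceil$ and $r=\lfloor n^\alpha\rfloor$. If $\alpha+\beta<1$, then $k(r+1)\le n$ for large $n$. By Lemma~\ref{lem:pigeon}, it suffices to ask whether one of $r+1$ fixed disjoint $k$-sets is safe. This is a disjunction of polynomially many $\Pii2$ statements, so it is in $\Pii2$.

If $\alpha+\beta>1$, apply Theorem~\ref{thm:main} with $\eps=\alpha+\beta-1<\beta$. Then $n^{1+\eps}/k\le n^\alpha$ and $k-1<n^\beta$. \done

\section{Discussion}
\subsection{What a Better Audit Can Achieve}
An audit is a single query to a $\Sig2$ oracle. The same oracle can supply leaking individuals, shields and abductive explanations with polynomially many queries. Suppose that a deterministic polynomial-time algorithm with this oracle found a safe $k$-set for every process that Theorem~\ref{thm:main} builds from a true sentence. We could run it for its allotted time on the process built from any $\Psi$ and audit its output. This would decide $\Psi$, so that $\Sig3=\mathrm P^{\Sig2}$ and the hierarchy would collapse. Faster audits therefore cannot remove the difficulty of choosing what to audit.

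\subsection{Sharpness of the Bounds}
For $k<n/2$, Theorem~\ref{thm:count} shows that a safe $k$-set exists as soon as $N(\Delta)$ exceeds $\Phi(n,k)$. Our hard instances fall short of $\Phi(n,k)$ by a fraction of at most $2^{-n^{\eps/5}}$. Given this count, the value $k-1$ in part (c) is the smallest possible. Finally, by Lemma~\ref{lem:pigeon}, the bound $n^{1+\eps}/k$ in part (b) cannot be lowered to $n/k-1$ unless $\Sig3=\Pii2$.

\subsection{Limitations and Future Work}
Our lower bounds are worst-case statements, and their factors are measured in the number of features, not in the size of the circuit. They carry over to ReLU networks of unrestricted depth on Boolean inputs, which simulate circuits gate by gate. We prove no lower bound for decision trees, linear classifiers or networks of fixed depth.

Theorem~\ref{thm:count} asserts that a safe set exists, and we do not claim an efficient method for finding it. It also depends on the decisions being binary and on all feature combinations being possible. The range in which the number of hidden features is $n^{1+o(1)}/k$, but above the pigeonhole bound, is not settled here.

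\section{Conclusion}
We have studied the choice of open features for binary decision processes given by circuits. Counting and the pigeonhole principle each guarantee a safe set without using the internal structure of the model. A single construction shows that gaining one feature over the counting guarantee is $\Sig3$-hard when that guarantee lies between $n^\eps$ and $n/2-1$, even if the pigeonhole condition fails by only a factor of about $n^\eps$. Unless the polynomial hierarchy collapses, polynomial-time tools that recommend near-optimal disclosures will need assumptions on the model, however good their audits are.

\end{document}
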